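# Convex hulls for non-convex quadratic programs with two constrained integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Burer and Letchford proved that split inequalities describe the closed convex hull associated with unconstrained non-convex quadratic programs in two integer variables. This paper extends their theorem to every closed convex constraint set in the plane whose integer points do not lie on two lines. One new family of inequalities is needed, together with those that remain valid when integrality is dropped, after at most one vertex has been set aside. For integer boxes with sides of length at least two, bounded or not, the inequalities are given in closed form. In particular, the hull for two non-negative integer variables is determined, and it is shown that its facets do not describe it. The hull for one non-negative integer variable and one non-negative continuous variable is determined as well.

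**Keywords** Mixed-integer non-linear programming · Split inequalities · Polyhedral combinatorics · Convex analysis

**Mathematics Subject Classification** 90C11 · 90C26 · 90C57

## 1 Introduction

An integer quadratic program with two variables and convex constraints takes the form

$$\min\left\{c^Tx+x^TQx:\ x\in K\cap\mathbb Z^2\right\},$$

where $K\subseteq\mathbb R^2$ is closed and convex, and $Q$ need not be positive semidefinite (psd). Introducing a variable $y_{ij}$ for each product $x_ix_j$ turns it into the minimisation of a linear function over $\mathcal M(K\cap\mathbb Z^2)$, where, for $X\subseteq\mathbb R^2$,

$$\mathcal M(X)=\operatorname{cl}\operatorname{conv}\left\{(x,y)\in X\times\mathbb R^3:\ y_{ij}=x_ix_j\ (1\le i\le j\le 2)\right\}.$$

Inequalities valid for these sets can also be applied to any pair of integer variables in a larger problem.

Burer and Letchford [3] studied such sets in all dimensions. In their notation, $\mathcal M(\mathbb Z^2)$, $\mathcal M(\mathbb Z_+^2)$ and $\mathcal M(\mathbb Z_+\times\mathbb R_+)$ are $\mathrm{MIQ}_{2,0}$, $\mathrm{MIQ}^+_{2,0}$ and $\mathrm{MIQ}^+_{1,1}$. Their Theorem 8 states that *split* inequalities describe $\mathrm{MIQ}_{2,0}$. Wei, Xu and Yu [12] recently showed that, in the absence of constraints, split inequalities suffice exactly up to five variables. Once constraints are present, they fail already for two variables [3, Sect. 5.4]. To our knowledge, no complete description was known even for $\mathrm{MIQ}^+_{2,0}$.

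We prove the following.

- Theorem 1 describes $\mathcal M(K\cap\mathbb Z^2)$ whenever $K\cap\mathbb Z^2$ does not lie on two lines. The description uses split inequalities, new *notch* inequalities, and hulls of continuous planar sets. The case $K=\mathbb R^2$ is Theorem 8 of [3].
- Theorem 2 gives a closed-form description when $K$ is a possibly unbounded integer box with sides of length at least two. It determines $\mathrm{MIQ}^+_{2,0}$. It also classifies the facet-inducing 'non-standard' splits in two variables, and shows that these do not suffice.
- Theorem 3 describes $\mathrm{MIQ}^+_{1,1}$. In particular, psd, split and non-negativity inequalities do not suffice for that set, which answers a question in [3, Sect. 7].

We make no claim about three or more constrained variables.

Section 2 surveys earlier work. Section 3 sets out definitions and basic properties, and Sect. 4 introduces the new inequalities. General convex constraints are treated in Sect. 5, boxes in Sect. 6, and the mixed case in Sect. 7. Section 8 lists some open problems.

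## 2 Literature review

We discuss unconstrained integer variables in Sect. 2.1, constrained ones in Sect. 2.2, and continuous ones in Sect. 2.3.

### 2.1 Split inequalities

If $w$ is a non-constant affine function with integer coefficients, then $w(w+1)\ge0$ at every integer point. We call $w(w+1)$ a *split quadratic*. Its linearisation gives a *split inequality* [3, 8]. Linearising the square of a real affine function gives a *psd inequality*. We will use the fact that the split inequalities imply all psd inequalities [3, Theorem 4].

The cone of quadratics that are non-negative on $\mathbb Z^n$ was studied by Erdahl [5], who related its extreme rays to perfect Delaunay polytopes. Wei et al. [12] use this theory to obtain the threshold of five variables mentioned above. They also prove that separating split inequalities is strongly $\mathcal{NP}$-hard when $n$ varies.

### 2.2 Constrained integer variables

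A *non-standard split* is a product of two non-parallel affine functions that is non-negative at all feasible integer points. The example in [3] is

$$(x_1+x_2-3)(x_1+2x_2-4)\ge0\qquad(x\in\mathbb Z_+^2),\tag{1}$$

and the problem of characterising the facet-inducing ones is posed there. Non-standard splits have since been used for ternary variables by Buchheim and Traversi [2] and de Meijer et al. [10]. Another generalisation of split inequalities is given in [6].

Del Pia and Weismantel [4] showed that a quadratic can be minimised in polynomial time over the integer points of a rational polygon. Their algorithm does not list the valid inequalities. For a single integer variable, the hulls are understood through the discrete moment problem [7, 11].

### 2.3 Continuous variables

Maxfield and Minc [9] proved that every psd, entrywise non-negative matrix of order at most four equals $WW^T$ for some non-negative matrix $W$. Building on this, Anstreicher and Burer [1] described $\mathcal M(K)$ for triangles and rectangles, and gave a semidefinite representation for every polygon. Zhang, Ouyang and Yang [13] treat a planar set with a curved boundary by classifying extreme non-negative quadratics, which is also the approach taken here.

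## 3 The convex sets and their basic properties

This section fixes notation and collects three facts about valid inequalities.

### 3.1 Definitions

A *quadratic* is a real polynomial $q(x_1,x_2)$ of degree at most two. Its homogeneous part of degree two is denoted by $\bar q$. Replacing each $x_ix_j$ by $y_{ij}$ gives an affine function $[q]$ on $\mathbb R^5$. The inequality $[q]\ge0$ is valid for $\mathcal M(X)$ if and only if $q\ge0$ on $X$.

In Sects. 3–6, we let $S=K\cap\mathbb Z^2$ and assume that *$S$ is not contained in the union of two lines*. Replacing $K$ by $\operatorname{cl}\operatorname{conv}S$ does not change $S$, so we assume that $K=\operatorname{cl}\operatorname{conv}S$. The recession cone of $K$ is denoted by $R$. A quadratic is *valid* if it is non-negative on $S$, and its *roots* are the points of $S$ at which it vanishes.

A *frame* is a pair $(u,v)$ of affine functions that maps $\mathbb Z^2$ bijectively onto itself. Given a frame, $\langle i,j\rangle$ denotes the point at which $u=i$ and $v=j$. Recall that a lattice triangle containing no other lattice point has area $1/2$, so any two of its barycentric coordinates form a frame.

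A point $a\in S$ is a *vertex* if $a\notin\operatorname{conv}(S\setminus\{a\})$. A vertex $a$ is *smooth* if, in some frame, $a=\langle0,0\rangle$, the points $\langle1,0\rangle$ and $\langle0,1\rangle$ are in $S$, and $u,v\ge0$ on $S$. Otherwise it is *singular*.

### 3.2 Extreme quadratics

The set $S$ has at least five points. Two of them are congruent modulo 2, so $S$ contains three collinear points. A non-zero quadratic vanishing on $S$ would therefore factorise, and $S$ would lie on two lines.

It follows that $\mathcal M(S)$ is full-dimensional and that the valid quadratics form a closed pointed cone. This cone is generated by its extreme rays, whose non-zero members we call *extreme*. Every facet-inducing quadratic is extreme. Five points, no four of them collinear, impose independent conditions on quadratics. Hence a non-zero valid quadratic with five such roots induces a facet.

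The next lemma is a variant of the perturbation argument in [3, Lemma 5].

**Lemma 1** *Let $q$ be extreme, and let $h$ be a quadratic that vanishes at every root of $q$. If, for some constant $C$, we have $|h|\le Cq$ at all but finitely many points of $S$, then $h$ is a multiple of $q$.*

*Proof* At each exceptional point, either $q>0$ or $q=h=0$. So both $q+\epsilon h$ and $q-\epsilon h$ are valid for small $\epsilon>0$. □

### 3.3 Recession directions

Suppose that $r\in R\setminus\{0\}$ is not parallel to an integer vector, and that $D\subseteq K$ is a disc. By Kronecker's theorem, the set $\{x+tr:x\in D,\ t\ge t_0\}$ contains a lattice point for every $t_0\ge0$. This point belongs to $S$.

**Lemma 2** *If $q$ is valid and $r\in R$, then $\bar q(r)\ge0$. If also $\bar q(r)=0$, then $r^T\nabla q\ge0$ on $K$.*

*Proof* We have $q(x+tr)=q(x)+t\,r^T\nabla q(x)+t^2\bar q(r)$. If $r$ is parallel to an integer vector, scale it to be integral, take $x\in S$, and let the integer $t$ tend to infinity. This proves both claims, since an affine function that is non-negative on $S$ is non-negative on $K$.

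For other $r$, the failure of either claim would give a disc $D\subseteq K$ and a number $t_0$ with $q(x+tr)<0$ for all $x\in D$ and $t\ge t_0$. This contradicts the observation above. □

We call $q$ *coercive* if $\bar q(r)>0$ for all $r\in R\setminus\{0\}$. When $K$ is bounded, every quadratic is coercive.

**Lemma 3** *An extreme coercive quadratic has five roots, no four of which are collinear. Moreover, every line misses at least two of its roots.*

*Proof* The normalised points of any sequence in $K$ that tends to infinity accumulate in $R$. Hence, for some $\delta>0$, we have $q\ge\delta(1+\|x\|^2)$ on $K$ outside a bounded set. By Lemma 1, only the multiples of $q$ vanish at all roots of $q$. So some five roots impose independent conditions, and no four of these are collinear. If a line contained all roots but at most one, then a two-dimensional space of products would vanish at all roots. □

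## 4 Valid inequalities

We now define the new inequalities, first in general and then in two closed-form cases.

### 4.1 Notch inequalities

A *notch* of $S$ is a frame in which

$$\langle0,0\rangle,\ \langle-1,0\rangle,\ \langle0,-1\rangle\in S,\qquad\langle-1,-1\rangle\notin S.$$

A *notch quadratic* is one of the form

$$\alpha\,u(u+1)+\beta\,v(v+1)-uv\qquad(\alpha,\beta\ge0),\tag{2}$$

where $(u,v)$ is a notch. The corresponding linear inequality is a *notch inequality*.

**Lemma 4** *In a notch, no point of $S$ has $u,v\le-1$. The quadratic (2) is valid if and only if*

$$\alpha\,\frac{i+1}{j}+\beta\,\frac{j+1}{i}\ge1\qquad\text{for all }\langle i,j\rangle\in S\text{ with }i,j\ge1.\tag{3}$$

*Proof* For $s,t\ge1$, the point $\langle-1,-1\rangle$ is the convex combination of $\langle-s,-t\rangle$, $\langle-1,0\rangle$ and $\langle0,-1\rangle$ with weights proportional to $1$, $t-1$ and $s-1$. So $\langle-s,-t\rangle\notin S$. At lattice points with $uv\le0$, all three terms of (2) are non-negative. The remaining points of $S$ give (3). □

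For each notch, the valid pairs $(\alpha,\beta)$ thus form a closed convex subset of $\mathbb R_+^2$. When $S$ is finite, it is a polyhedron whose vertices can be found by a planar convex hull computation.

A *non-positive triangle* for $q$ is a non-degenerate triangle, with vertices in $S$, on which $q\le0$. The decomposition into three splits in the next proof comes from the last step of the proof of [3, Theorem 8]. Notch quadratics appear when that step fails.

**Lemma 5** *An extreme quadratic with a non-positive triangle is a positive multiple of a split quadratic or of a notch quadratic.*

*Proof* A non-positive triangle of least area contains no lattice points other than its vertices. Let $\lambda_0,\lambda_1,\lambda_2$ be its barycentric coordinates. Its vertices are roots, so

$$q=-c_0\lambda_1\lambda_2-c_1\lambda_0\lambda_2-c_2\lambda_0\lambda_1.$$

Evaluating at the midpoints of the edges gives $c_0,c_1,c_2\ge0$. Put $\mu_i=(c_0+c_1+c_2)/2-c_i$. Since $\lambda_0+\lambda_1+\lambda_2=1$, we have $q=\sum_i\mu_i\lambda_i(\lambda_i-1)$. If all $\mu_i$ are non-negative, extremality makes $q$ a multiple of a split quadratic.

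Otherwise, say $\mu_0<0$. In the frame $u=-\lambda_1$, $v=-\lambda_2$, we have

$$q=c_2\,u(u+1)+c_1\,v(v+1)+2\mu_0\,uv.$$

This is negative at $\langle-1,-1\rangle$, so the frame is a notch, and $q$ is a positive multiple of (2). □

### 4.2 Hexagon and parabolic inequalities

Given a frame, integers $k,l\ge0$ and a real number $t>0$, define the *hexagon* and *parabolic* quadratics

$$H_{k,l}=l(l+1)\,u(u+1)+k(k+1)\,v(v+1)-2(k+1)(l+1)\,uv,\tag{4}$$

$$\Pi_t=t\,u(u+1)+t^{-1}v(v+1)-2uv.\tag{5}$$

The form $\bar H_{k,l}$ is indefinite, since $kl<(k+1)(l+1)$.

**Lemma 6** *Let $N^-=\{u\le-1,\ v\le-1\}$ and $N^+=\{u\ge k+1,\ v\ge l+1\}$.*

(a) *$H_{k,l}$ is invariant under the reflection $\langle i,j\rangle\mapsto\langle k-i,l-j\rangle$, and is non-negative at all lattice points outside $N^-\cup N^+$.*

(b) *If $k,l\ge1$, then $H_{k,l}$ is irreducible, and its lattice zeros outside $N^-\cup N^+$ are*
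$$\langle0,0\rangle,\ \langle-1,0\rangle,\ \langle0,-1\rangle,\ \langle k,l\rangle,\ \langle k+1,l\rangle,\ \langle k,l+1\rangle.$$

(c) *$\Pi_t$ is non-negative at all lattice points outside $N^-$, and vanishes at only three of them.*

*Proof* The gradient of $H_{k,l}$ vanishes at $\langle k/2,l/2\rangle$, which gives the invariance. At a lattice point $\langle i,j\rangle$ with $ij\le0$, every term of (4) is non-negative. If $k,l\ge1$, all terms vanish only at the first three points in (b). By symmetry, the same holds when $(k-i)(l-j)\le0$, with the last three points.

The remaining lattice points outside $N^-\cup N^+$ have $0<i<k$ and $0<j<l$. There we have $k(i+1)>(k+1)i$ and $l(j+1)>(l+1)j$. So the product of the first two terms of (4) exceeds $(k+1)^2(l+1)^2i^2j^2$, and $H_{k,l}>0$ by the inequality of arithmetic and geometric means. The value at the centre $\langle k/2,l/2\rangle$ is $kl(k+l+2)/4$. For $k,l\ge1$ this is non-zero, so $H_{k,l}$ is irreducible.

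For (c), the case $ij\le0$ is as before. When $u,v\ge1$, we have $\Pi_t=(tu-v)^2/t+tu+v/t>0$. □

By Lemma 4, $\Pi_t$ is therefore valid in every notch.

## 5 Arbitrary convex constraints

In this section we classify the extreme quadratics. We need one lemma on lattice polygons, after which the non-coercive and coercive cases are treated in turn.

**Lemma 7** *Let the lattice points of a convex polygon be partitioned into sets $A\ne\emptyset$ and $B\ni0$. Suppose that the cone $C$ generated by $B$ is pointed and that $-A\subseteq\operatorname{int}C$. Let $f$ and $g$ be the primitive lattice vectors on the extreme rays of $C$, and let $D=|\det(f,g)|$. Then $a_0=-(f+g)/D$ belongs to $A$, and every member of $A$ is a positive integer multiple of $a_0$.*

*Proof* Write each lattice point as $(if+jg)/D$, with $i$ and $j$ integers. Points of $B$ have $i,j\ge0$, and points of $A$ have $i,j\le-1$. Choose $a\in A$ minimising the ratio $j/i$. As the polygon contains $0$, we may take $a$ primitive. The polygon also contains $g$.

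Suppose that the triangle with vertices $0,a,g$ contains another lattice point. That point is $sa+tg$ with $s,t>0$. Its $f$-coordinate is negative, so it lies in $A$. But its ratio is $j/i+tD/(si)<j/i$, a contradiction.

Hence $|\det(a,g)|=1$, which means that $i=-1$. The minimum ratio is thus at least 1. By symmetry, $i/j\ge1$ on $A$ as well. So $i=j$ throughout $A$, and $a=a_0$. □

In the next two proofs, $(\xi,\eta)$ denotes a system of real affine coordinates, not necessarily a frame. If $q$ is valid but negative somewhere on $K$, then $q$ is not concave. So $\bar q$ is then either non-zero and psd, or indefinite. In the indefinite case, we can write $q=\xi\eta-\kappa$ with $\kappa\in\mathbb R$.

**Proposition 1** *Let $q$ be extreme, non-coercive, and negative somewhere on $K$. Then $q$ is a positive multiple of a split quadratic, or it has a non-positive triangle.*

*Proof* By Lemma 2, there is a non-zero $r\in R$ with $\bar q(r)=0$, and $r^T\nabla q\ge0$ on $K$. If $\bar q$ is psd, then it has rank one and $r^T\nabla q$ is constant.

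*Case 1: $\bar q$ is psd and $r^T\nabla q=0$.* Then $q$ is constant along $r$ and negative on a disc in $K$. By Sect. 3.3, $r$ is parallel to an integer vector. So $q=p(\eta)$, where $p$ is strictly convex and $\eta$ is a primitive integer linear form.

The set $S$ has points on both sides of the open interval $I$ on which $p<0$. If $I$ contained an integer $k$, then $K$ would contain a half-line in $\{\eta=k\}$, and hence a lattice point with $q<0$. So $I\subseteq(k,k+1)$ for some integer $k$, and $p(k),p(k+1)\ge0$. Write

$$q=p(k)(\eta-k-1)^2+p(k+1)(\eta-k)^2+\gamma(\eta-k)(\eta-k-1).$$

As $q$ takes negative values, $\gamma>0$. By extremality, $q$ is a multiple of the last term.

*Case 2: $\bar q$ is psd and $r^T\nabla q>0$.* We can write $q=\xi+\eta^2$, with $r$ pointing along the positive $\xi$-axis. Lemma 2 gives $-r\notin R$. So the closed convex set $K\cap\{\xi+\eta^2/2\le1\}$ has no recession direction and is bounded. On the rest of $K$, we have $q\ge1+\eta^2/2$.

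If $q$ had at most two roots, some non-zero quadratic in $\eta$ alone would vanish at all of them, contrary to Lemma 1. So there are three roots. They lie on a parabola and $q$ is convex, so they span a non-positive triangle.

*Case 3: $q=\xi\eta-\kappa$.* After exchanging the coordinates or negating both, $r$ points along the positive $\xi$-axis. Then $\eta\ge0$ on $K$. If $\kappa>0$, then $S$ lies in the closed convex set $\{\eta>0,\ \xi\eta\ge\kappa\}$, and $q\ge0$ on $K$. Hence $\kappa\le0$.

The cone $R$ contains no non-zero direction with $\xi\le0\le\eta$. Indeed, by Lemma 2, such a direction would have to lie on an axis. The direction $(-1,0)$ would force $\eta=0$ on $K$. The direction $(0,1)$ would force $\xi\ge0$, and hence $q\ge0$, on $K$. Since $R$ is closed, it follows that $K\cap\{\xi\le\epsilon\eta+1\}$ is bounded for some $\epsilon>0$. On the rest of $K$,

$$q\ge\epsilon\eta^2+\eta-\kappa.\tag{6}$$

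If $\kappa<0$, then (6) and Lemma 1 give three roots, as in Case 2. They lie on the branch bounding the convex set $\{\eta>0,\ \xi\eta\le\kappa\}$, and so they span a non-positive triangle.

If $\kappa=0$, then $q$ has two roots with $\eta>0$. For otherwise some $h=\eta(\eta-\eta_0)$ would vanish at all roots, contradicting (6) and Lemma 1. These two roots have $\xi=0$. Since $q$ is negative somewhere on $K$, some point of $S$ has $\xi<0$, and validity forces $\eta=0$ there. The three points span a triangle in $\{\xi\le0\le\eta\}$, which is non-positive. □

**Proposition 2** *Let $q$ be extreme, coercive, and negative somewhere on $K$. If $q$ has no non-positive triangle, then $q\ge0$ on $\operatorname{conv}(S\setminus\{a\})$ for some singular vertex $a$.*

*Proof* We use Lemma 3 throughout. If $q$ were convex, three non-collinear roots would span a non-positive triangle. So $q=\xi\eta-\kappa$. If $\kappa<0$, three of five roots would lie on one branch of the hyperbola, and would again span a non-positive triangle. So $\kappa\ge0$.

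*Step 1.* We claim that, after negating both coordinates if necessary,

$$S=A\cup B,\qquad A\subseteq\{\xi<0,\ \eta<0\},\qquad B\subseteq\{\xi\ge0,\ \eta\ge0\}.\tag{7}$$

For $\kappa>0$ this is clear, and we may assume that $B$ contains at least three roots.

Let $\kappa=0$. Each axis contains at least two roots other than the origin $o$, and there are at least five roots in all. So some closed half-axis contains two roots. By symmetry, suppose that it is the non-negative $\xi$-axis. A root on the negative $\eta$-axis would complete a non-positive triangle, so the positive $\eta$-axis contains two roots. For the same reason, there is then no root on the negative $\xi$-axis, and the positive $\xi$-axis contains two roots. This proves (7).

The set $\{\xi\ge0,\ \eta\ge0,\ \xi\eta\ge\kappa\}$ is closed and convex. So $q\ge0$ on $\operatorname{cl}\operatorname{conv}B$, and $A\ne\emptyset$. We also note the following:

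(∗) On a line whose direction has two positive coordinates, $q$ is strictly increasing within the quadrant $\{\xi\ge0,\ \eta\ge0\}$.

*Step 2.* We show that $|A|=1$. Suppose that $|A|\ge2$.

Call a root $b\in B$ *inner* if $B-b$ lies in a pointed convex cone, and there are $p,p'\in B$ such that the cone generated by $p-b$ and $p'-b$ contains the non-negative quadrant. For an inner root $b$ and any $a,a'\in A$, Lemma 7 applies to the polygon $\operatorname{conv}\{b,p,p',a,a'\}-b$. Hence $A$ lies on a line through $b$. The direction $b-a$ of this line has two positive coordinates. By (∗), there is therefore at most one inner root. We contradict this in two cases, and treat the third directly.

- Let $\kappa>0$. A root $b\in B$ lying between two other roots $p,p'$ on its branch is inner. Indeed, $B\setminus\{b\}$ lies strictly on one side of the tangent at $b$, while $p-b$ and $p'-b$ point into the open second and fourth quadrants. Such a root exists, so $A$ lies on a line through it. This line meets the hyperbola at most once more. So $A$ contains at most one root, and $B$ contains at least four. Two of these are inner.
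- Let $\kappa=0$ and $o\notin S$. The root $b$ nearest to $o$ on the positive $\xi$-axis is inner. Indeed, $B-b\subseteq\{\eta>0\}\cup\{\eta=0,\ \xi\ge0\}$, and we can take for $p$ a second root on that axis and for $p'$ a root on the $\eta$-axis. Likewise, the root nearest to $o$ on the positive $\eta$-axis is inner.
- Let $\kappa=0$ and $o\in S$. Translate $o$ to $0$, and apply Lemma 7 as above with $b=o$ and $a\ne a'$. The vectors $f$ and $g$ lie on the positive axes, and $2a_0\in S$. Each positive axis contains two roots, so $2g\in S$. The midpoint $a_0+g=(-f+(D-1)g)/D$ is then in $S$. One of its coordinates is negative and the other is non-negative, contrary to (7).

*Step 3.* We now have $A=\{a\}$. So $a$ is a vertex, $q\ge0$ on $\operatorname{conv}(S\setminus\{a\})$, and $B$ contains at least four roots.

Suppose that $a$ is smooth, and take the corresponding frame. Every $b\in B$ other than $\langle1,0\rangle$ and $\langle0,1\rangle$ has $u+v\ge2$. So $b=b^*+t(b^*-a)$, where $t>0$ and $b^*$ lies on the segment joining $\langle1,0\rangle$ to $\langle0,1\rangle$. By (∗), $q(b)>q(b^*)\ge0$. Thus $B$ contains at most two roots, a contradiction. □

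Propositions 1 and 2 and Lemma 5 together prove the main result.

**Theorem 1** *Let $K\subseteq\mathbb R^2$ be closed and convex, and suppose that $S=K\cap\mathbb Z^2$ is not contained in the union of two lines. Every extreme quadratic is, up to a positive factor,*

(i) *a split quadratic,*

(ii) *a notch quadratic satisfying (3), or*

(iii) *non-negative on $\operatorname{conv}S$, or on $\operatorname{conv}(S\setminus\{a\})$ for some singular vertex $a$.*

*Consequently, $\mathcal M(S)$ consists of the points of*

$$\mathcal M(\operatorname{conv}S)\ \cap\bigcap_{a\ \mathrm{singular}}\mathcal M\big(\{a\}\cup\operatorname{conv}(S\setminus\{a\})\big)\tag{8}$$

*that satisfy all split inequalities and all valid notch inequalities.*

When $S$ is finite, each set in (8) has a semidefinite representation by [1]. When $K=\mathbb R^2$, there are no notches and no vertices, and (8) is described by the psd inequalities. As these follow from the split inequalities, we recover [3, Theorem 8].

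**Example 1** Singular vertices cannot be ignored. Let $K$ be the triangle with vertices $(-1,-1)$, $(2,0)$ and $(0,2)$, so that $S=\{(-1,-1)\}\cup\{x\in\mathbb Z_+^2:x_1+x_2\le2\}$. The quadratic $x_1x_2$ is valid and induces a facet. It is negative at $(1/2,-1/2)\in K$ and is not a split quadratic. It has no non-positive triangle, so it is not a notch quadratic either.

**Example 2** For general $K$, the notch quadratics cannot be restricted to (4) and (5). The quadrilateral with vertices $(-1,0)$, $(0,-1)$, $(4,2)$ and $(1,1)$ contains three further lattice points, namely $(0,0)$, $(1,0)$ and $(2,1)$. The quadratic

$$5x_1(x_1+1)+2x_2(x_2+1)-14x_1x_2$$

is positive at the last two and vanishes at the other five, so it induces a facet. It defines a hyperbola with centre $(4/13,15/26)$, whereas the centre of $H_{k,l}$ is always half-integral.

## 6 Box constraints

In this section, $K$ is a *box*, by which we mean a product of two closed intervals, each of length at least two and with integer or infinite endpoints. A *bound* is a function $x_i-L$ or $U-x_i$, where $L$ is a finite lower endpoint, or $U$ a finite upper endpoint, of the $i$th interval.

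### 6.1 A closed-form description

For bounded boxes, the next lemma is due to Anstreicher and Burer [1]. We include a short proof that covers unbounded ones too.

**Lemma 8** *A quadratic that is non-negative on a box is a non-negative combination of squares of affine functions, bounds, and products of two bounds.*

*Proof* Identify affine functions with vectors in $\mathbb R^3$, and quadratics with symmetric matrices of order three. Let the rows of $G$ be the bounds, together with the constant function 1 if there are fewer than four bounds. Then $\{z:Gz\ge0\}$ is the closure of the cone generated by $\{1\}\times K$.

The squares and the products of two rows of $G$ generate a closed cone. Indeed, after normalisation they form a compact set, on which integration over a disc in $K$ is positive. If a matrix $Q$ lies outside this cone, there is a psd matrix $Y=VV^T$ with $GYG^T\ge0$ entrywise and $\operatorname{trace}(QY)<0$.

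By [9], $GYG^T=WW^T$ for some $W\ge0$. Pad $V$ and $W$ with zero columns so that they have equally many. Then $GVO=W$ for some orthogonal matrix $O$. Every column $z$ of $VO$ satisfies $Gz\ge0$, and at least one has $z^TQz<0$. So $Q$ is negative somewhere on $K$. □

Given a notch, let $T=\{(i,j)\in\mathbb Z_+^2:\langle i,j\rangle\in S\}$.

**Lemma 9** *In any notch of a box, $T$ is down-closed in $\mathbb Z_+^2$. Consequently, $H_{k,l}$ is valid whenever $(k+1,l+1)\notin T$.*

*Proof* The point $\langle-1,-1\rangle$ violates a bound, say on $x_1$. Write this bound as $p+au+bv$. Since $p-a\ge0$, $p-b\ge0$ and $p-a-b<0$, we have $a,b\ge1$. The coefficients of $u$ and $v$ in $x_2$ cannot then have strictly opposite signs, because the change of coordinates has determinant $\pm1$.

So each bound is either non-decreasing in both $u$ and $v$, or non-increasing in both. A bound of the first kind holds whenever $u,v\ge0$, since it holds at $\langle0,0\rangle$. This proves the first claim. The second follows from Lemmas 4 and 6. □

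**Theorem 2** *Let $K$ be a box. Every extreme quadratic is, up to a positive factor, the square of an affine function or one of the following:*

(i) *a bound, or a product of two bounds;*

(ii) *a split quadratic;*

(iii) *a hexagon quadratic $H_{k,l}$, in a notch with $(k+1,l+1)\notin T$;*

(iv) *a parabolic quadratic $\Pi_t$, in a notch with $T=\mathbb Z_+^2$.*

*The inequalities arising from (i)–(iv) are valid and describe $\mathcal M(S)$ completely.*

*Proof* Validity follows from Lemmas 4, 6 and 9, and psd inequalities are implied by split inequalities. All vertices of a box are smooth. By Theorem 1 and Lemma 8, it remains to consider an extreme quadratic $q$ of the form (2).

Suppose first that $4\alpha\beta\ge1$, and put $t=2\alpha$. Then $q-\Pi_t/2$ is a non-negative multiple of $v(v+1)$, so $q=\Pi_t/2$ by extremality. Since $q$ has only three roots, it is not coercive, by Lemma 3. So $R$ contains one of the directions $\pm(1,t)$, written in the coordinates $(u,v)$. The bound violated by $\langle-1,-1\rangle$ excludes the minus sign. Hence every bound is of the first kind in the proof of Lemma 9, and $T=\mathbb Z_+^2$.

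Now suppose that $4\alpha\beta<1$. Then $\bar q$ is negative in some direction with $u,v>0$, so $q$ is negative at some lattice point with $u,v\ge1$. Let $\langle k+1,l+1\rangle$ be a componentwise minimal such point. It is not in $S$, so $H_{k,l}$, $H_{k+1,l}$ and $H_{k,l+1}$ are all valid by Lemma 9. We have the following signs:

| | $\langle k+1,l+1\rangle$ | $\langle k,l+1\rangle$ | $\langle k+1,l\rangle$ |
|---|:-:|:-:|:-:|
| $H_{k,l}$ | $<0$ | $0$ | $0$ |
| $H_{k+1,l}$ | $0$ | $>0$ | $0$ |
| $H_{k,l+1}$ | $0$ | $0$ | $>0$ |
| $q$ | $<0$ | $\ge0$ | $\ge0$ |

The first three rows follow from the reflections in Lemma 6(a), which take the diagonal entries to values at $\langle-1,-1\rangle$, $\langle1,-1\rangle$ and $\langle-1,1\rangle$. The last row follows from minimality and from the fact that $q\ge0$ at lattice points with $uv=0$.

The three hexagon quadratics therefore form a basis of the space spanned by $u(u+1)$, $v(v+1)$ and $uv$. The coefficients of $q$ in this basis are non-negative, and that of $H_{k,l}$ is positive. By extremality, $q$ is a multiple of $H_{k,l}$. □

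### 6.2 Facets and non-standard splits

We can also tell which of the new inequalities induce facets.

**Proposition 3** *Let $K$ be a box. A hexagon quadratic of type (iii) induces a facet if and only if it has five roots, no four of which are collinear. For $k,l\ge1$, this happens if and only if $\langle k+1,l\rangle$ or $\langle k,l+1\rangle$ is in $S$. A parabolic quadratic of type (iv) never induces a facet.*

*Proof* For the first claim, it suffices by Lemma 3 to show that an extreme quadratic $q=H_{k,l}$ is coercive. Suppose that $\bar q(r)=0$ for some non-zero $r\in R$. As $\bar q$ is indefinite and non-negative on $R$, the vector $r$ is not interior to $R$. For a box, this means that $r$ is parallel to an axis. By symmetry, let $r=(1,0)$.

Then $q=x_1m(x_2)+p(x_2)$, where $m$ is affine and non-constant. Lemma 2 gives $m\ge0$ on $K$ and $-r\notin R$. So $x_1$ has a finite lower endpoint $L$, and

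$$q=(x_1-L)\,m(x_2)+q(L,x_2)$$

is a sum of two valid quadratics. By extremality, $q$ is a positive multiple of the first, and so $q\ge0$ on $K$. But $q<0$ at $\langle-1/3,-1/3\rangle\in K$, a contradiction.

The second claim follows from Lemmas 6(b) and 9.

For the third, consider a point of $\mathcal M(S)$ at which $[\Pi_t]=0$. At this point, the function $s\mapsto[\Pi_s]$ is non-negative for $s>0$, so its derivative vanishes at $s=t$. This gives a second, independent equation, $t^2[u(u+1)]=[v(v+1)]$. □

The next corollary solves the two-variable case of the problem on non-standard splits in [3].

**Corollary 1** *For a box, every facet-inducing non-standard split is a positive multiple of $uv$ or of $u(u+1)-v(v+1)$, in some frame. It is either a product of two bounds or a hexagon quadratic of type (iii) with $kl=0$, up to a positive factor.*

*Proof* The second statement follows from Theorem 2, Lemma 6(b) and Proposition 3. A product of two non-parallel bounds has the form $uv$. Otherwise, by symmetry, we need only consider

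$$H_{k,0}=(k+1)\,v\,\big(k(v+1)-2u\big).$$

Put $u'=\lfloor k/2\rfloor(v+1)-u$ and $w=u'+v$. If $k$ is even, $H_{k,0}$ is a positive multiple of $u'v$. If $k$ is odd, it is a positive multiple of $v(v+1+2u')=w(w+1)-u'(u'+1)$. Both $(u',v)$ and $(w,u')$ are frames. □

### 6.3 The non-negative quadrant

By the proof of Lemma 9, the notches of $\mathbb Z_+^2$ are given, up to exchanging $x_1$ and $x_2$, by

$$x_1=p+au+bv,\qquad x_2=h-cu-dv,\tag{9}$$

where the six parameters are integers satisfying

$$a,b\ge1,\qquad|ad-bc|=1,\qquad\max\{a,b\}\le p<a+b,\qquad h\ge\max\{0,-c,-d\}.$$

If $c,d\le0$, then $T=\mathbb Z_+^2$. Otherwise $c,d\ge0$ and $T=\{(i,j)\in\mathbb Z_+^2:ci+dj\le h\}$. For $U,V\ge0$, we have $\inf_{t>0}(tU+V/t)=2\sqrt{UV}$. So the parabolic inequalities of one notch combine into a single second-order cone constraint, and Theorem 2 and Proposition 3 give the following.

**Corollary 2** *$\mathrm{MIQ}^+_{2,0}$ is described by the inequalities $x_1,x_2,y_{12}\ge0$, the split inequalities, and the following constraints for each notch (9) and its image under the exchange of $x_1$ and $x_2$:*

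- *if $c,d\ge0$, the inequalities $[H_{k,l}]\ge0$ for all $k,l\in\mathbb Z_+$ with $h-ck-dl<c+d$;*
- *if $c,d\le0$, the constraint $[uv]\le\sqrt{[u(u+1)]\,[v(v+1)]}$.*

*An inequality of the first kind with $k,l\ge1$ induces a facet if and only if $h-ck-dl\ge\min\{c,d\}$.*

The inequality (1) is the case $(a,b,c,d,p,h)=(1,2,1,1,2,1)$ with $k=l=0$. Taking instead $(1,1,0,1,1,1)$ with $k=l=1$ gives

$$y_{11}+6y_{12}+6y_{22}-7x_1-18x_2+12\ge0.$$

This induces a facet, with roots $(3,0)$, $(4,0)$, $(0,1)$, $(0,2)$ and $(1,1)$. Its quadratic is irreducible, so it does not come from a split, standard or otherwise.

In contrast with $\mathrm{MIQ}_{2,0}$, even the full list of facets is not enough.

**Corollary 3** *$\mathrm{MIQ}^+_{2,0}$ is not the intersection of its facet-inducing half-spaces.*

*Proof* In the notch $u=x_1-x_2$, $v=x_2-1$, we have

$$\Pi_1=(x_1-2x_2+1)^2+x_1-1.$$

We first check that $\Pi_1$ is extreme. Let it be the sum of two valid quadratics, and let $q$ be one of them. By Lemma 2, $\bar q$ is non-negative on $\mathbb R_+^2$ and vanishes at the interior point $(2,1)$. So $\bar q$ is a multiple of $(x_1-2x_2)^2$. Also, $q$ vanishes at the three non-collinear roots of $\Pi_1$. Hence $q$ is a multiple of $\Pi_1$.

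Let $\mathcal C$ be the set of valid quadratics of unit norm that have either a singular $3\times3$ matrix or a non-negative coefficient of $x_1x_2$. This set is compact and lies in a pointed closed cone, so it generates a closed cone. Up to scaling, $\mathcal C$ contains the constant 1 and all facet-inducing quadratics. This follows from Theorem 2 and Proposition 3, since an indefinite form that is non-negative on $\mathbb R_+^2$ has a positive coefficient of $x_1x_2$.

If the facets described $\mathrm{MIQ}^+_{2,0}$, then $\mathcal C$ would generate all valid quadratics, and so would contain a positive multiple of $\Pi_1$. But $\Pi_1$ has a non-singular matrix, and its coefficient of $x_1x_2$ is $-4$. □

## 7 The mixed-integer case

We turn to $x_1\in\mathbb Z_+$ and $x_2\in\mathbb R_+$. For $k\in\mathbb Z_+$ and a real affine function $\ell$ of $x_1$, define

$$G^+_{k,\ell}=(x_2-\ell(x_1))^2+\ell(k)^2(x_1-k-1)\qquad\text{if }\ell(k)<0\le\ell(k+1),$$

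$$G^-_{k,\ell}=(x_2-\ell(x_1))^2+\frac{\ell(k+1)^2}{k+1}\,x_1(k-x_1)\qquad\text{if }\ell(k+1)<0\le\ell(k).$$

The interpolation nodes in the next proof are the classical ones from the univariate discrete moment problem [11].

**Theorem 3** *$\mathrm{MIQ}^+_{1,1}$ is described by the psd inequalities, the split inequalities in $x_1$, the inequalities $x_1,x_2,y_{12}\ge0$, and the inequalities $[G^\pm_{k,\ell}]\ge0$. Psd, split and non-negativity inequalities alone do not describe it.*

*Proof* We begin with validity. The second term of $G^+_{k,\ell}$ is negative only if $x_1\le k$. In that case $\ell(x_1)\le(k+1-x_1)\ell(k)<0$, so the square is at least $(k+1-x_1)\ell(k)^2$. The second term of $G^-_{k,\ell}$ is negative only if $x_1\ge k+1$. In that case $\ell(x_1)\le(x_1-k)\ell(k+1)<0$, and it suffices to note that $x_1-k\ge x_1/(k+1)$.

Now take a point satisfying all the listed inequalities, and let $[\cdot]$ denote evaluation at that point. Moving it slightly towards the lift of $(1,0)$, and using closedness, we may assume that $[x_1]>0$. Let $i$ and $j$ be the integer parts of $[x_1]$ and $[x_1^2]/[x_1]$, respectively. The split inequality $[x_1(x_1-1)]\ge0$ gives $j\ge1$. A quadratic $\rho$ in $x_1$ alone satisfies $[\rho]\ge0$ under either of these conditions:

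(A) $\rho(i)$, $\rho(i+1)$ and the coefficient of $x_1^2$ are non-negative;

(B) $\rho(0)$, $\rho(j)$ and $\rho(j+1)$ are non-negative.

Indeed, under (A), $\rho$ is a non-negative combination of $i+1-x_1$, $x_1-i$ and $(x_1-i)(x_1-i-1)$. Under (B), it is a non-negative combination of $(x_1-j)(x_1-j-1)$, $x_1(j+1-x_1)$ and $x_1(x_1-j)$. All six have non-negative linearisations at our point.

Let $q=\gamma x_2^2-2\ell(x_1)x_2+p(x_1)$ be non-negative on $\mathbb Z_+\times\mathbb R_+$. We must show that $[q]\ge0$. We have $\gamma\ge0$, and $[p]\ge0$ by (B). If $\ell\le0$ on $\mathbb Z_+$, then $q-p$ is a non-negative combination of $x_2^2$, $x_2$ and $x_1x_2$, and we are done. Otherwise $\gamma>0$, and we scale so that $\gamma=1$. Then $\rho=q-(x_2-\ell)^2$ depends on $x_1$ alone, and is non-negative at each $k\in\mathbb Z_+$ with $\ell(k)\ge0$.

Suppose that $\ell$ is non-decreasing. Then $\rho(k)\ge0$ for all large integers $k$, so its coefficient of $x_1^2$ is non-negative. If $\ell(i)\ge0$, apply (A) to $\rho$. Otherwise, put

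$$\delta=\max\{0,-\ell(i+1)\},\qquad\ell'=\ell+\delta,\qquad q'=G^+_{i,\ell'}+2\delta x_2.$$

Then $[q']\ge0$, and $q'$ vanishes at the feasible points $(i,0)$ and $(i+1,\ell'(i+1))$. The difference $q-q'$ depends on $x_1$ alone and has the same coefficient of $x_1^2$ as $\rho$. So it satisfies (A).

Suppose that $\ell$ is strictly decreasing, so that $\ell(0)>0$. If $\ell(j+1)\ge0$, apply (B) to $\rho$. Otherwise, put

$$\delta=\max\{0,-\ell(j)/j\},\qquad\ell'=\ell+\delta x_1,\qquad q'=G^-_{j,\ell'}+2\delta x_1x_2.$$

Then $[q']\ge0$, and $q'$ vanishes at the feasible points $(0,\ell(0))$, $(j,\ell'(j))$ and $(j+1,0)$. The difference $q-q'$ depends on $x_1$ alone, so it satisfies (B). In every case, $[q]\ge0$.

For the last claim, take the midpoint of the lifts of $(0,-1)$ and $(1,1)$. It satisfies all psd, split and non-negativity inequalities. Yet, for $\ell=2x_1-1$, it has $[G^+_{0,\ell}]=-1/2$. □

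**Remark** Unconstrained continuous variables can be added to Theorems 1–3 at the cost of the psd inequalities alone, by the usual completion of the square. Suppose that $X$ affinely spans its ambient space, and that $q=z^TCz+2z^T\ell(x)+p(x)$ is non-negative on $X\times\mathbb R^m$. Then $C$ is psd, and $\ell(x)$ lies in the range of $C$ for all $x\in X$, and hence for all $x$. With $C^\dagger$ the pseudoinverse,

$$q=(z+C^\dagger\ell)^TC(z+C^\dagger\ell)+(p-\ell^TC^\dagger\ell).$$

The first term is a sum of squares, and the second is non-negative on $X$. Taking $X=\mathbb Z$ shows that psd and split inequalities do describe $\mathrm{MIQ}_{1,1}$.

## 8 Concluding remarks

We have extended the Burer–Letchford description from the whole integer plane to the integer points of any closed convex set, provided that they do not lie on two lines. For boxes the description is in closed form. The hexagon and parabolic inequalities apply to any pair of integer variables in a larger problem, using only the bounds on that pair, and it would be worth testing them as cutting planes.

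Several questions remain. One is to find a fast separation algorithm for these inequalities, perhaps based on continued fractions. Another is to describe $\mathrm{MIQ}^+_{3,0}$. Our proofs rely on the fact that empty lattice triangles are unimodular, and this fails for tetrahedra. The classification of facet-inducing non-standard splits in three or more variables also remains open.

## References

1. Anstreicher, K.M., Burer, S.: Computable representations for convex hulls of low-dimensional quadratic forms. Math. Program. **124**, 33–43 (2010)
2. Buchheim, C., Traversi, E.: On the separation of split inequalities for non-convex quadratic integer programming. Discrete Optim. **15**, 1–14 (2015)
3. Burer, S., Letchford, A.N.: Unbounded convex sets for non-convex mixed-integer quadratic programming. Math. Program. **143**, 231–256 (2014)
4. Del Pia, A., Weismantel, R.: Integer quadratic programming in the plane. In: Proceedings of SODA 2014, pp. 840–846. SIAM (2014)
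5. Erdahl, R.: A cone of inhomogeneous second-order polynomials. Discrete Comput. Geom. **8**, 387–416 (1992)
6. Galli, L., Kaparis, K., Letchford, A.N.: Gap inequalities for non-convex mixed-integer quadratic programs. Oper. Res. Lett. **39**, 297–300 (2011)
7. Infusino, M., Kuna, T., Lebowitz, J.L., Speer, E.R.: The truncated moment problem on $\mathbb N_0$. arXiv:1504.02989 (2015)
8. Letchford, A.N.: Integer quadratic quasi-polyhedra. In: Integer Programming and Combinatorial Optimization XIV. Lecture Notes in Computer Science, vol. 6080. Springer, Berlin (2010)
9. Maxfield, J.E., Minc, H.: On the matrix equation $X'X=A$. Proc. Edinb. Math. Soc. **13**, 125–129 (1962)
10. de Meijer, F., Piccialli, V., Sotirov, R., Sudoso, A.M.: Beyond binarity: semidefinite programming for ternary quadratic problems. arXiv:2603.28979 (2026)
11. Prékopa, A.: The discrete moment problem and linear programming. Discrete Appl. Math. **27**, 235–254 (1990)
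12. Wei, L., Xu, T., Yu, K.: On the Chvátal–Gomory closure of integer quadratic programs. arXiv:2610.34053 (2026)
13. Zhang, Y., Ouyang, Y., Yang, B.: Nonnegative quadratics over a quadrant with a bilinear constraint. arXiv:2608.16836 (2026)
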